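# A Square-Root Law for Learning to Control Sparse Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahimi, Javanmard and Van Roy proved a regret bound of $\tilde O(p\sqrt T)$ for linear quadratic (LQ) systems with $p$ states and $k$-sparse dynamics. They concluded that the average cost comes within a factor $1+\epsilon$ of optimal after $\mathrm{polylog}(p)/\epsilon^2$ steps. We determine how far this conclusion extends. The answer depends on the effective dimension $d$ of the cost. For fixed small $\epsilon$ and $2\le k\lesssim\sqrt{p/d}$, the number of steps needed is $k\sqrt{p/d}$, up to powers of $\log p$.

The lower bound holds for every policy, on stable systems that satisfy all the assumptions of that paper. In particular, a system with one input, a rank-one cost and two nonzero entries per row can require $\Omega(\sqrt p)$ steps. The matching algorithm solves only convex problems and needs no identifiability condition.

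## 1 Introduction

This paper asks how long it takes to learn to control a large sparse LQ system. The state $x(t)\in\mathbb R^p$, the input $u(t)\in\mathbb R^r$ and the cost $c(t)$ obey

$$x(t+1)=A^0x(t)+B^0u(t)+w(t+1),\qquad c(t)=x(t)^\top Qx(t)+u(t)^\top Ru(t). \tag{1}$$

Here $x(0)=0$ and the $w(t)$ are independent $\mathsf N(0,I)$ vectors. The matrices $0\preceq Q\preceq I$ and $0\prec R\preceq I$ are known. The matrix $\Theta^0=[A^0,B^0]$ is unknown and *$k$-sparse*, meaning that each row has at most $k$ nonzero entries. With $J_*$ the optimal average cost, the regret of a policy is $R(T)=\sum_{t=0}^T(c(t)-J_*)$.

For dense systems, regret $\tilde O(\sqrt T)$ was obtained in [1], and the optimal dependence of the leading term on $p$ and $r$ was found in [16]. Side information can make the regret logarithmic in $T$ [8, 12]. These results say little about horizons much shorter than $p$.

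Ibrahimi, Javanmard and Van Roy [11] studied such horizons for sparse systems. They estimate each row of $\Theta^0$ by the LASSO and prove regret $\tilde O(p\sqrt T)$ under an identifiability assumption. They then compare this bound with an optimal cost of order $pT$, and conclude that polylogarithmically many steps suffice. Later work refined the row estimates [10]. Mild dependence on $p$ is also known when few state coordinates are relevant [7], or when the noise has small effective dimension [13]. The dimension-dependent lower bounds of [5, 17] rest on dense unstable systems or on poor controllability, so they do not apply to the setting of [11].

The model in [11] allows any positive semidefinite $Q$, and $J_*$ need not be of order $p$. Under the assumptions of [11] with $R=I$, it is of order

$$d=\operatorname{tr}Q+r .$$

Small $d$ is natural in the advertising problems that motivated that paper. A firm with a few channels and many customers may care only about total sales, in which case $Q$ has rank one.

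We show that the learning time is $k\sqrt{p/d}$ up to logarithmic factors. On the one hand, every policy has expected regret at least of order

$$d\cdot\min\{T,\ k\sqrt{p/d}\} \tag{2}$$

on some system that satisfies the assumptions of [11]. On the other hand, one algorithm attains average cost $J_*+\epsilon d$ after $k\sqrt{p/d}\,(\log p/\epsilon)^{O(1)}$ steps.

Thus a cost that involves fewer directions takes longer to optimize to a given relative accuracy. The reason is that many weak links can each be too small to estimate and still have a large combined effect on an aggregate. The bound (2) does not contradict the regret bound of [11], but it limits any improvement. In a bound proportional to $\sqrt T$, the factor $p$ cannot be replaced by $d$, or by anything of smaller order than $\sqrt k\,p^{1/4}d^{3/4}$.

The upper bound matters even when $d$ is of order $p$. We show that the assumption of [11] can hold only on a neighborhood of radius less than $2/\sqrt p$. This makes the first episode of their algorithm last $\Omega(p)$ steps. Our algorithm does not use that assumption, and it attains the polylogarithmic time they announced, with a larger power of $1/\epsilon$.

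The proofs use several known ideas. The mixture calculation in the lower bound is of the kind that gives the square-root elbow in estimating the sum of a sparse vector [4, 6]. The algorithm uses disturbance-action controllers [2], and weights model errors by their effect on the cost [9]. It trains a no-regret learner on data produced by the current controller [14]. Mirror descent in an $\ell_1$ geometry was applied to sparse adaptive control in [3].

**Notation:** Let $q=p+r$ and $y(t)=[x(t);u(t)]\in\mathbb R^q$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, $M_i$ is its $i$th row and $\|M\|_\infty=\max_i\|M_i\|_1$. Euclidean projection onto a convex set $\mathcal C$ is $\Pi_{\mathcal C}$. For $\Theta=[A,B]$, $K(\Theta)$ is the stabilizing solution of the Riccati equation, and $L(\Theta)=(R+B^\top KB)^{-1}B^\top KA$ is the optimal regulator. We put $L_*=L(\Theta^0)$ and recall that $J_*=\operatorname{tr}K(\Theta^0)$.

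## 2 Algorithm

The algorithm is given a stabilizing regulator $L^{(0)}$. It always plays $u=-L^{(0)}x+v$, and we call $v$ the *correction*. Let $\tilde L=[I;-L^{(0)}]$. For a model $\Theta=[A,B]$, let $F_\Theta=A-BL^{(0)}$. Models need not be sparse, and they range over the convex set

$$\mathcal K=\{[A,B]:\ \|A-BL^{(0)}\|\le\rho,\ \|B\|\le\kappa\}.$$

The parameters are

$$\Gamma=\Big\lceil\frac{C_0\log p}{\epsilon}\Big\rceil,\quad \nu=\Big\lceil\frac{3\log\Gamma}{\log(1/\rho)}\Big\rceil,\quad \eta=\omega^\nu\Gamma^{-11},\quad N=\Big\lceil k\sqrt{p/d}\;\Gamma^9\omega^{-\nu}\Big\rceil .$$

The small constant $\omega\le1/2$ and the large constant $C_0$ depend only on $\rho$ and $\kappa$. We have $\rho^\nu\le\Gamma^{-3}$, $\nu+1\le\Gamma$ and $\omega^{-\nu}=\Gamma^{O(1)}$.

A *rest* consists of $\Gamma$ steps with $v=0$. We reset the clock to $0$ after each rest.

**Design of the controller:** Fix $\Theta=[A,B]\in\mathcal K$. Let $\mathcal M$ be the set of sequences $(M_h)_{0\le h<\nu}$ of $r\times p$ matrices with $\|M_h\|\le2\kappa\rho^h$. Let $J_\Theta(M)$ be the steady-state cost of the system $\Theta$ under $v(t)=\sum_hM_hw(t-h)$. This is a convex quadratic in $M$, and we choose $M$ to minimize it over $\mathcal M$. Define

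$$\mathcal Z=\{z\in\mathbb R^p:\|\tilde LF_\Theta^hz\|_\infty\le\Gamma\text{ for }0\le h<\nu\},\qquad \mathcal V=\{v\in\mathbb R^r:\|v\|_\infty\le\Gamma,\ Bv\in\mathcal Z\}.$$

According to the model, disturbances in $\mathcal Z$ and corrections in $\mathcal V$ make no single coordinate large. A *run* of $\Theta$ lasts $\Gamma^4$ steps and uses

$$v(t)=\Pi_{\mathcal V}\Big(\sum_{h<\min(\nu,t)}M_hz(t-h)\Big),\qquad z(t)=x(t)-\Theta y(t-1). \tag{3}$$

**Improving the model:** Let $W=\mathrm{diag}(Q,R)^{1/2}$ and $O_h=W\tilde LF_\Theta^h$. Prediction errors are weighted by

$$P=\sum_{h<\nu}(O_h^\top O_h+M_h^\top M_h).$$

After a run, we draw $v^\star$ uniformly from the $\Gamma^4$ corrections it used, and rest. We then make a *probe* of $\nu$ steps. It applies $v(0)=v^\star+\xi$ with $\xi\sim\mathsf N(0,I_r)$, and $v=0$ afterwards. From the probe we compute

$$U=\sum_{j<\nu}\omega^j\big(Pz(j+1)+z(j+1)-\Pi_{\mathcal Z}z(j+1)\big)\,[y(j)]^\top, \tag{4}$$

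where $[y]$ is $y$ with each entry clipped to $[-\Gamma^2,\Gamma^2]$. The model moves in the direction $U$. It is kept near a LASSO estimate $\hat\Theta$ by the regularizer

$$\Psi(\Theta)=\tfrac12\sum_{i=1}^p\|\Theta_i-\hat\Theta_i\|_{\varsigma}^2,\qquad \varsigma=1+1/\log q .$$

> **ALGORITHM.** Input: $\epsilon,k,\rho,\kappa,L^{(0)}$.
>
> 1. Repeat $N$ times: rest, apply $v(0)\sim\mathsf N(0,I_r)$, and record $(y(0),x(1))$. From these pairs compute $\hat\Theta$ row by row, using the LASSO with penalty a large constant times $\sqrt{\Gamma/N}$.
> 2. For $l=1,\dots,N$: let $\Theta^{(l)}$ minimize $\Psi(\Theta)-\eta\sum_{l'<l}\langle U^{(l')},\Theta\rangle$ over $\mathcal K$. Rest, run $\Theta^{(l)}$, rest, probe, and compute $U^{(l)}$ by (4).
> 3. Draw $l$ uniformly from $\{1,\dots,N\}$. From then on, alternate rests with runs of $\Theta^{(l)}$.

Up to powers of $\Gamma$, step 1 locates each row within $\ell_1$ distance $k/\sqrt N$. Step 2 then needs about $pk^2/(Nd)$ episodes. The choice of $N$ balances the two steps.

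## 3 Main Results

We first recall the hypotheses of [11].

**Definition 3.1** ([11]). Let $H$ be the stationary covariance of $y(t)$ when (1) is controlled by $u=-Lx$. The regulator $L$ is *$(\rho,C_{\min},\alpha)$ identifiable* if $\|A^0-B^0L\|\le\rho<1$ and, for all $S\subseteq\{1,\dots,q\}$ with $|S|\le k$,

$$\lambda_{\min}(H_{SS})\ge C_{\min},\qquad \|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-\alpha .$$

**Assumption I** ([11]). The pair $(A^0,B^0)$ is controllable and $(A^0,Q^{1/2})$ is observable. The given regulator $L^{(0)}$ is identifiable. Whenever $\max_i\|\Theta_i-\Theta^0_i\|\le\epsilon_0$, the regulator $L(\Theta)$ is identifiable and $\|L(\Theta)\|,\|K(\Theta)\|\le\kappa$.

Our algorithm needs only stability and norm bounds.

**Assumption S.** For some $\rho\in(0,1)$ and $\kappa\ge 1$, the matrices $A^0-B^0L^{(0)}$ and $A^0-B^0L_*$ have norm at most $\rho$. The matrices $B^0$, $L^{(0)}$ and $L_*$ have norm at most $\kappa$.

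The lower bound holds with both assumptions in force.

**Theorem 3.2.** There are absolute constants $c,C,C_{\min}>0$ with the following property. Let $r\ge1$ and $2\le k\le c\sqrt{p/r}$, and take $R=I$. There exist an orthogonal projection $Q$ of rank $r$ (so $d=2r$), a regulator $L^{(0)}$, and a finite family $\mathcal F$ of $k$-sparse systems such that:

(a) Every $\Theta^0\in\mathcal F$ has $\|A^0\|,\|B^0\|\le1/4$ and $r\le J_*\le9r/8$. It satisfies Assumptions I and S with $\rho=\alpha=1/2$, $\kappa=2$ and $\epsilon_0=c/\sqrt{kp}$. Its nonzero entries exceed $\epsilon_0$ in absolute value.

(b) For every $T\ge C$ and every policy, which may be randomized and may know $\mathcal F$ and $T$, some $\Theta^0\in\mathcal F$ has

$$\mathbb E R(T)\ge c\,J_*\min\{T,\ k\sqrt{p/r}\}.$$

(c) If in addition $T\le k\sqrt{p/r}$, some $\Theta^0\in\mathcal F$ has $\mathbb P\{R(T)\ge cJ_*T\}\ge c$.

Consequently, for small $\epsilon$, a guarantee that $\mathbb ER(T)\le\epsilon J_*T$ for all $T\ge T_0$ requires $T_0=\Omega(k\sqrt{p/d}/\epsilon)$. The second theorem shows that this dependence on $k$, $p$ and $d$ is attained.

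**Theorem 3.3.** Let $p\ge2$ and $1\le r\le p$. Let $\Theta^0$ be $k$-sparse and satisfy Assumption S. There are constants $a$ and $C$, depending only on $\rho$ and $\kappa$, such that for every $\epsilon\in(0,1)$ the algorithm of Section 2 satisfies

$$\mathbb ER(T)\le\epsilon\,d\,T\qquad\text{for all }T\ge k\sqrt{p/d}\;\Big(\frac{C\log p}{\epsilon}\Big)^{a}.$$

If $R=I$ and $L_*$ is identifiable, then $J_*\ge\operatorname{tr}Q+C_{\min}r$, and Theorem 3.3 becomes a guarantee relative to $J_*$. The two theorems then match up to powers of $\log p$ for each fixed small $\epsilon$. We do not determine the best powers of $\log p$ and $1/\epsilon$.

For bounded $k$, the radius $\epsilon_0$ in Theorem 3.2 has the largest order that any system allows.

**Proposition 3.4.** Assumption I implies $\epsilon_0<2/\sqrt p$.

The algorithm of [11] applies $L^{(0)}$ for $\Omega(\epsilon_0^{-2})$ steps before its first update. By Proposition 3.4, this is $\Omega(p)$ steps for fixed $\rho$.

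## 4 Analysis

### 4.1 Proof of Theorem 3.2

Constants in this subsection are absolute. Put

$$m=\big\lfloor\tfrac12\sqrt{p/r}\big\rfloor,\qquad n=(k-1)m,\qquad \mu=\frac1{8\sqrt n}.$$

By the hypothesis on $k$, we may take $m$ as large and $k/m$ as small as we wish.

#### 4.1.1 The hard systems

The system is a direct sum of $r$ blocks. Each block has one input and at least $4m^2$ state coordinates, which are ordered as follows:

- one *actuator*;
- a *delay line* of length at least $n$, which takes up all spare coordinates;
- $n$ *leaders*, divided into $k-1$ pools of size $m$;
- $m^2$ *followers*.

Each leader $j$ has a sign $\sigma_j$. Each follower chooses one leader from every pool. Let $G_{ij}=\mu\sigma_j$ if follower $i$ chooses leader $j$, and let all other entries of $G$ be zero. The choices are *balanced* if every leader has between $m/2$ and $2m$ followers.

Let $\mathsf S$ be the shift matrix, with ones just below the diagonal. Let $f$ be the unit vector that equals $1/m$ on the followers. The block is

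$$A=G+2\mu\mathsf S,\qquad B=\tfrac14e_1,\qquad Q=\tfrac12(e_1+f)(e_1+f)^\top .$$

The family $\mathcal F$ consists of all signs and all balanced choices, in all blocks. We draw $\Theta^0$ uniformly from $\mathcal F$.

Every row has at most $k$ nonzero entries, each of size at least $\mu$. The row and column sums give $\|G\|^2\le(k-1)\mu\cdot2m\mu=1/32$, so $\|A\|\le1/5$. The matrix $A$ is strictly lower triangular with nonzero subdiagonal. Up to scale, its only left eigenvector is $e_1$ and its only right eigenvector is the last basis vector. The Popov–Belevitch–Hautus test therefore gives controllability and observability.

Let $g=G^\top f$. This vector is supported on the leaders, where it satisfies

$$\operatorname{sign}g_j=\sigma_j,\qquad \mu/2\le|g_j|\le2\mu. \tag{5}$$

For the block $[G,B]$ without the shift, substitution shows that $K=Q+\frac{16}{33}gg^\top$ solves the Riccati equation, with regulator $\frac4{33}g^\top$. Let $\bar L$ be the direct sum of these regulators. Define $L^{(0)}$ in the same way, with $g_j$ replaced by $\mu$ for every leader. Then $L^{(0)}$ is common to the whole family.

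#### 4.1.2 Technical lemmas

The following lemmas are proved in the Appendix.

**Lemma 4.1.** Let $R=I$. On the set $\|A\|,\|B\|\le1/3$, the map $\Theta\mapsto L(\Theta)$ is Lipschitz in operator norm with an absolute constant. On this set, $\|A-BL(\Theta)\|\le1/2$, $\|L(\Theta)\|\le 1/8$, $\|K(\Theta)\|\le9/8$ and $\operatorname{tr}Q\le\operatorname{tr}K(\Theta)\le\frac98\operatorname{tr}Q$.

**Lemma 4.2.** There are $c_1,C_{\min}>0$ such that the following holds for every $\Theta^0\in\mathcal F$. The regulator $L^{(0)}$ is $(1/2,C_{\min},1/2)$ identifiable, and so is $L(\Theta)$ whenever $\max_i\|\Theta_i-\Theta_i^0\|\le c_1/\sqrt{kp}$.

The next lemma is the main step. It says that no policy can track $\bar L$ during the first $n$ steps.

**Lemma 4.3.** There is $c_2>0$ such that every policy satisfies $\mathbb E\|u(t)+\bar Lx(t)\|^2\ge c_2r$ for $1\le t\le n$. The expectation includes the draw of $\Theta^0$.

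*Proof of Theorem 3.2.* Part (a) follows from Section 4.1.1 and Lemmas 4.1 and 4.2.

For (b), we may assume that the inputs have finite second moments, since otherwise the expected regret is infinite. Let $K=K(\Theta^0)$, $\delta(t)=u(t)+L_*x(t)$ and $D=\sum_{t\le T}\mathbb E\|\delta(t)\|^2$. Summing the Bellman equation gives

$$\mathbb ER(T)=\sum_{t\le T}\mathbb E\,\delta(t)^\top(I+B^{0\top}KB^0)\delta(t)-\mathbb E\,x(T+1)^\top Kx(T+1).$$

Write $x=x^*+\tilde x$, where $x^*$ is the trajectory of $L_*$ under the same noise and $\tilde x$ is the response of that closed loop to $\delta$. The closed loop has norm at most $1/2$, and $\|B^0\|=1/4$. Hence, given $\Theta^0$, the covariance of $x^*(t)$ is at most $\frac43I$. Also $\sum_{t\le T+1}\mathbb E\|\tilde x(t)\|^2\le D/4$. By Lemma 4.1 the terminal term is at most $3r+\frac9{16}D$, so

$$\mathbb ER(T)\ge\tfrac7{16}D-3r. \tag{6}$$

By Lemma 4.1, $L_*-\bar L$ has norm at most $C\mu$, and it has $r$ rows. With $T'=\min(T,n)$, Lemma 4.3 gives

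$$c_2rT'\le\sum_{t=1}^{T'}\mathbb E\|u(t)+\bar Lx(t)\|^2\le2D+C\mu^2(rT'+D)\le3D+Cr .$$

Together with (6), this yields $\mathbb ER(T)\ge crT'$ once $T'$ exceeds a constant. Since $n\ge ck\sqrt{p/r}$, part (b) follows.

For (c), modify the policy so that it plays $u=0$ from the first time at which $\sum_{s\le t}\|u(s)\|^2$ would exceed $3r(T+1)$. If this happens by time $T$, the original regret is at least $rT$. Otherwise the two regrets are equal. Since $\|A^0\|\le1/4$, the modified regret $R'$ satisfies $\mathbb ER'^2\le C(rT)^2$. The proof of (b) gives $\mathbb ER'\ge crT$. By the Cauchy–Schwarz inequality, $R'\ge crT/2$ with probability bounded below by a constant. ∎

### 4.2 Proof of Theorem 3.3

Constants now depend only on $\rho$ and $\kappa$, and $C_0$ is chosen last. For $\Theta\in\mathcal K$ put $\Delta=\Theta^0-\Theta$. We have $\Theta^0\in\mathcal K$, $\|W\|\le1$ and $\|W\|_F^2\le d$, and each $M_h$ has $r\le d$ rows. Therefore

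$$\|\Delta\|\le C,\qquad\|P\|\le C,\qquad\operatorname{tr}P\le Cd,\qquad J_*\le Cd. \tag{7}$$

#### 4.2.1 Fresh starts

Let $F=F_{\Theta^0}$, and let $\Lambda$ be the stationary covariance of $x$ under $v=0$. Every correction is an element of some $\mathcal V$, possibly plus a standard Gaussian vector. Elements of $\mathcal V$ have norm at most $\Gamma\sqrt r$. Since $\|F\|\le\rho$, at all times

$$\mathbb E\|x(t)\|^2\le C\Gamma^2p,\qquad \mathbb E\,c(t)^2\le C\Gamma^4d^2. \tag{8}$$

A rest that begins at $x$ ends at $F^\Gamma x+\zeta$, where $\zeta$ is an independent Gaussian vector with covariance at least $I$. If $x'\sim\mathsf N(0,\Lambda)$, then $F^\Gamma x'+\zeta\sim\mathsf N(0,\Lambda)$. So the state after a rest can be coupled with a *fresh start*, an $\mathsf N(0,\Lambda)$ vector independent of the past. The coupling fails with probability at most $C\rho^\Gamma\Gamma\sqrt p$.

We analyze the algorithm with fresh starts and account for the coupling at the end. After a fresh start with $v(0)\sim\mathsf N(0,I_r)$, the covariance of $y(0)$ lies between $cI$ and $CI$.

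#### 4.2.2 Technical lemmas

Fix $\Theta\in\mathcal K$ and consider a run followed by its probe. Along the probe, define

$$e_j=\Delta y(j),\qquad b_j=z(j+1)-\Pi_{\mathcal Z}z(j+1),\qquad a_j=\mathbb E\big(e_j^\top Pe_j+\|b_j\|^2\big).$$

Put $\mathcal E(\Theta)=\sum_{j<\nu}a_j$ and $\mathcal A(\Theta)=\sum_{j<\nu}\omega^ja_j$, so that $\mathcal E\le\omega^{-\nu}\mathcal A$.

The first lemma says that a model which predicts its own probes well also controls well. The second says that otherwise $U$ points toward $\Theta^0$. Both are proved in the Appendix.

**Lemma 4.4.** The expected cost per step $\bar c(\Theta)$ of a run of $\Theta$ satisfies

$$\sqrt{\bar c(\Theta)}\le\sqrt{J_*}+C\Gamma^2\sqrt{\mathcal E(\Theta)}+C\sqrt d/\Gamma .$$

**Lemma 4.5.** If $\omega$ is a sufficiently small constant, then

$$\mathbb E\langle U,\Delta\rangle\ge\tfrac14\mathcal A(\Theta)-Ce^{-\Gamma},\qquad \mathbb E\sum_{i=1}^p\|U_i\|_\infty^2\le C\Gamma^4\big(d+\mathcal A(\Theta)\big).$$

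Here $\|U_i\|_\infty$ is the largest absolute entry of row $i$.

We also use two standard results.

*The LASSO* [18, Theorems 7.13 and 7.16]. Consider a linear model with a $k$-sparse coefficient vector in $\mathbb R^q$ and independent standard Gaussian noise. Suppose the $N$ design vectors are i.i.d. centered Gaussian, with covariance between $cI$ and $CI$. If $N\ge C'k\log(q/\delta)$ and $\lambda\ge C'\sqrt{\log(q/\delta)/N}$, the LASSO with penalty $\lambda$ has $\ell_1$ error at most $C'k\lambda$ with probability at least $1-\delta$.

*Follow the regularized leader* [15, Chapter 2]. If $\Psi\ge0$ is $\sigma$-strongly convex for a norm with dual $\|\cdot\|_*$, the iterates of step 2 satisfy

$$\sum_{l\le N}\langle U^{(l)},\Theta^0-\Theta^{(l)}\rangle\le\frac{\Psi(\Theta^0)}\eta+\frac\eta\sigma\sum_{l\le N}\|U^{(l)}\|_*^2. \tag{9}$$

The function $\frac12\|\cdot\|_\varsigma^2$ is $(\varsigma-1)$-strongly convex for $\|\cdot\|_\varsigma$, and $\|\cdot\|_1\le e\|\cdot\|_\varsigma$ on $\mathbb R^q$. So (9) holds with $\|U\|_*^2=\sum_i\|U_i\|_\infty^2$ and $1/\sigma=e^2\log q\le\Gamma$.

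*Proof of Theorem 3.3.* Except with probability $pe^{-\Gamma}$, step 1 gives $\Psi(\Theta^0)\le Cpk^2\Gamma/N$. Condition on such an outcome of step 1.

Let $\bar{\mathcal A}=\frac1N\sum_l\mathbb E\mathcal A(\Theta^{(l)})$. Take expectations in (9) and apply Lemma 4.5 to each episode. By the choice of $\eta$ and $N$,

$$\tfrac14\bar{\mathcal A}\le\frac{Cpk^2\Gamma}{\eta N^2}+C\eta\Gamma^5(d+\bar{\mathcal A})+Ce^{-\Gamma}\le C\omega^\nu\Gamma^{-6}(d+\bar{\mathcal A}).$$

Hence $\bar{\mathcal A}\le C\omega^\nu\Gamma^{-6}d$, and the model drawn in step 3 has $\mathbb E\,\mathcal E\le C\Gamma^{-6}d$. Lemma 4.4 and (7) now give $\mathbb E\,\bar c\le J_*+Cd/\Gamma$.

Now fix one run in step 3 of the actual algorithm. Couple the $3N$ rests of steps 1 and 2, and the rest preceding this run, with fresh starts. The probability that a coupling or the LASSO fails is at most

$$CN\rho^\Gamma\Gamma\sqrt p+pe^{-\Gamma}\le\Gamma^{-6}.$$

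By (8) and the Cauchy–Schwarz inequality, this event adds at most $Cd/\Gamma$ to the expected cost per step.

Finally, let $T\ge N\Gamma^7$. Steps 1 and 2, the rests and the last unfinished run occupy a fraction at most $C\Gamma^{-3}$ of the first $T$ steps. By (8), each such step has expected cost at most $C\Gamma^2d$. Thus $\mathbb ER(T)\le CdT/\Gamma\le\epsilon dT$. Since $N\Gamma^7=k\sqrt{p/d}\;\Gamma^{O(1)}$, the theorem follows. ∎

### 4.3 Proof of Proposition 3.4

Suppose $\epsilon_0\ge2/\sqrt p$, and let $E$ be the $p\times p$ matrix with all entries $2/p$. Its rows have norm $2/\sqrt p$, so Assumption I applies to $\Theta=[A^0+E,B^0]$. Hence $F'=A^0-B^0L(\Theta)$ has norm at most $\rho<1$.

The matrix $E$ is symmetric with eigenvalues $0$ and $2$. By the Bauer–Fike theorem, for $s\in[0,1]$ the eigenvalues of $E+sF'$ lie in the disjoint discs of radius $\rho$ about $0$ and $2$. By continuity, one eigenvalue stays in the second disc. So $E+F'$ is unstable. This contradicts the fact that $L(\Theta)$ stabilizes $\Theta$. ∎

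## References

[1] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

[3] M. Boveiri and P. Mohajerin Esfahani. Discrete-time adaptive control in high dimensions: near dimension-free performance via mirror descent. arXiv:2608.02256, 2026.

[4] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 2004.

[5] X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

[6] O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

[7] Y. Efroni, S. Kakade, A. Krishnamurthy, and C. Zhang. Sparsity in partially controllable linear systems. arXiv:2110.06150, 2021.

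[8] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. On adaptive linear-quadratic regulators. *Automatica*, 2020.

[9] A. Farahmand. Iterative value-aware model learning. *NeurIPS*, 2018.

[10] S. Fattahi, N. Matni, and S. Sojoudi. Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396, 2019.

[11] M. Ibrahimi, A. Javanmard, and B. Van Roy. Efficient reinforcement learning for high dimensional linear quadratic systems. *NIPS*, 2012. arXiv:1303.5984.

[12] Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

[13] J. C. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. *COLT*, 2021.

[14] S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. *ICML*, 2012.

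[15] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

[16] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[17] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.

[18] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

## A Proof of technical lemmas

### A.1 Proof of Lemma 4.1

The Riccati map is $\mathcal R(K)=Q+A^\top K(I+BB^\top K)^{-1}A$. It satisfies $Q\preceq\mathcal R(K)\preceq Q+A^\top KA$, so it preserves the convex set $\{0\preceq K\preceq2I\}$. Its derivative in $K$ is $X\mapsto\Phi^\top X\Phi$, where $\Phi=(I+BB^\top K)^{-1}A$ has norm at most $3/7$. It is therefore a contraction.

At the fixed point $\Phi=A-BL(\Theta)$, so the fixed point is the stabilizing solution. The map $\mathcal R$ is Lipschitz in $(A,B)$ with an absolute constant. Hence so are its fixed point and $L(\Theta)$. The remaining bounds follow from $Q\preceq K\preceq Q+A^\top KA$ and $\|L(\Theta)\|\le\|B\|\|K\|\|A\|$. ∎

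### A.2 Proof of Lemma 4.2

First remove the shift, and let $L'$ be $\bar L$ or $L^{(0)}$. The closed loop $\bar F=G-BL'$ reads only leaders and writes only to other coordinates. So $\bar F^2=0$ and $L'\bar F=0$, and the stationary covariance of $y$ is

$$\bar H=\begin{pmatrix}I+\bar F\bar F^\top&-L'^\top\\-L'&L'L'^\top\end{pmatrix}.$$

By (5), its diagonal entries are at least $h_0=(\frac4{33}\cdot\frac1{16})^2$. The entries of $L'$ and $\bar F$ are at most $\mu$ in size, and $L'L'^\top$ is diagonal. A nonzero off-diagonal entry of $\bar F\bar F^\top$ involves a follower's row, so it is at most $k\mu^2\le\mu$. Thus all off-diagonal entries of $\bar H$ are at most $\mu$ in size.

Now restore the shift, and let $L$ be $L^{(0)}$ or $L(\Theta)$. We have $\|\Theta-\Theta^0\|\le\|\Theta-\Theta^0\|_F\le c_1/\sqrt k$. By Lemma 4.1, $L$ is within $C(\mu+c_1/\sqrt k)$ of the corresponding $L'$. Both closed loops have norm at most $1/2$. The series for the stationary covariance then gives $\|H-\bar H\|\le C(\mu+c_1/\sqrt k)$.

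For small $c_1$ and $k/m$, the diagonal entries of $H$ are therefore at least $h_0/2$. Any $k$ off-diagonal entries in one row have absolute sum at most

$$k\mu+\sqrt k\,\|H-\bar H\|\le C\big(\sqrt{k/m}+c_1\big)\le h_0/6 .$$

So $H_{SS}$ is diagonally dominant with margin $h_0/3$. This gives $\lambda_{\min}(H_{SS})\ge h_0/3$ and $\|H_{SS}^{-1}\|_\infty\le3/h_0$. Hence $\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1/2$. ∎

### A.3 Proof of Lemma 4.3

Fix a block and a time $1\le t\le n$. Because of the delay line, no input has yet reached a leader. So the trajectory $X_j=(x_j(0),\dots,x_j(t-1))$ of leader $j$ is a fixed function of the noise outside the followers. Its entries are independent centered Gaussians with variance at most $1/(1-4\mu^2)$. For follower $i$, define

$$V_i=\big(x_i(s+1)-2\mu x_{i-1}(s)\big)_{s<t}=\sum_jG_{ij}X_j+\big(w_i(s+1)\big)_{s<t}.$$

Let $w'$ be the noise of this block's leaders at time $t$. Let $\mathcal G$ be generated by:

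- the vectors $V_i$;
- the block's noise outside the followers up to time $t$, except $w'$;
- the parameters and noise of the other blocks, and the policy's random seed.

The policy's history up to time $t$ is a function of $\mathcal G$ and $w'$. The vector $w'$ is independent of $(\mathcal G,g)$, and the leaders' state at time $t$ is $w'$ plus a $\mathcal G$-measurable vector. For this block's input we therefore have

$$\mathbb E\big(u(t)+\tfrac4{33}g^\top x(t)\big)^2\ge\big(\tfrac4{33}\big)^2\,\mathbb E\,x(t)^\top\mathrm{Cov}(g\mid\mathcal G)\,x(t)\ge\big(\tfrac4{33}\big)^2\sum_j\mathbb E\,\mathrm{Var}(g_j\mid\mathcal G).$$

We claim that every $\mathcal G$-measurable guess of $\sigma_j$ errs with probability at least $1/5$. By (5), each of the $n$ terms in the last sum is then at least $\mu^2/20$. Since $n\mu^2=1/64$, summing over the blocks proves the lemma.

To prove the claim, let the followers choose independently and uniformly, without requiring balance. By the Chernoff bound, this changes the joint law by at most $2ne^{-m/8}$ in total variation. Reveal all signs except $\sigma_j$, and all choices in the other pools. Subtract the contribution of those pools from each $V_i$.

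Condition also on the noise outside the followers. Except with probability $ne^{-cn}$, every leader $l$ has $\|\mu X_l\|^2\le2n\mu^2=1/32$. Given $\sigma_j=\pm1$, the $m^2$ vectors $V_i$ are now i.i.d. with density

$$\pi_\pm=\frac1m\Big(\phi_\pm+\sum_{l\ne j}\phi_l\Big).$$

Here $l$ ranges over the pool of $j$, $\phi_l$ is the density of $\mathsf N(\mu\sigma_lX_l,I)$, and $\phi_\pm$ is that of $\mathsf N(\pm\mu X_j,I)$.

For Gaussian densities with identity covariance and means $\beta,\beta',\beta''$,

$$\int\frac{\phi_\beta\,\phi_{\beta'}}{\phi_{\beta''}}=\exp\langle\beta-\beta'',\beta'-\beta''\rangle .$$

For our means, these inner products are at most $1/8$ in size. Apply Jensen's inequality to $1/\pi_-$, and let $\phi$ range over the components of $\pi_-$. This gives

$$\chi^2(\pi_+\|\pi_-)=\frac1{m^2}\int\frac{(\phi_+-\phi_-)^2}{\pi_-}\le\frac1{m^2}\max_\phi\int\frac{(\phi_+-\phi_-)^2}{\phi}\le\frac{2e^{1/8}-2e^{-1/8}}{m^2}<\frac{0.51}{m^2}.$$

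The Kullback–Leibler divergence between the two $m^2$-fold products is thus below $0.51$. By Pinsker's inequality, so is their total variation distance. Every guess therefore errs with probability at least $0.245$. Since $m$ is large and $m\le n\le m^2$, the two exceptional probabilities sum to less than $0.045$. This proves the claim. ∎

### A.4 Proof of Lemma 4.4

Both remaining proofs use the following fact. Let $\gamma$ be a centered Gaussian vector of dimension at most $q$, with covariance at most $CI$. Let $\mathcal C$ be defined by at most $q\Gamma$ constraints $|\beta^\top\gamma|\le\Gamma$ with $\|\beta\|\le C$. Since $0\in\mathcal C$ and $\Gamma\ge C_0\log p$,

$$\mathbb E\,\mathrm{dist}(\gamma,\mathcal C)^2\le\big(\mathbb E\|\gamma\|^4\;\mathbb P\{\gamma\notin\mathcal C\}\big)^{1/2}\le e^{-\Gamma}. \tag{10}$$

Let $Y_0=[0;I_r]$ and $Y_j=\tilde LF^{j-1}B^0$ for $j\ge1$, so that $\|Y_j\|\le C\rho^j$. After a fresh start,

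$$y(t)=y^\circ(t)+\sum_{j=0}^tY_jv(t-j), \tag{11}$$

where $y^\circ$ is the trajectory under $v=0$. It is centered Gaussian with covariance at most $CI$.

*What the probe measures.* In the probe, $y(j)$ equals $Y_jv^\star$ plus an independent centered Gaussian vector. For $j=0$, that vector has covariance at least $cI$. Hence

$$\|P^{1/2}\Delta\|_F^2\le C\mathcal E,\qquad \mathbb E\|P^{1/2}\Delta Y_jv^\star\|^2\le\mathcal E\quad(j<\nu). \tag{12}$$

*The error in planning.* Take any $M'\in\mathcal M$. Drive the systems $\Theta^0$ and $\Theta$ in steady state with the same noise and the same corrections $\sum_hM'_hw(t-h)$. Call their trajectories $y^0$ and $y^\Theta$. Then

$$W\big(y^0(t)-y^\Theta(t)\big)=\sum_{h\ge0}O_h\Delta\,y^0(t-1-h),$$

and $y^0$ has covariance at most $CI$. Use (12) for $h<\nu$, and $\|O_h\|_F\le C\rho^h\sqrt d$ for $h\ge\nu$. This gives

$$\Big|\sqrt{J_{\Theta^0}(M')}-\sqrt{J_\Theta(M')}\Big|\le C\sum_h\|O_h\Delta\|_F\le C\Gamma\sqrt{\mathcal E}+C\rho^\nu\sqrt d .$$

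The optimal regulator corresponds to the infinite sequence $M_h^*=(L^{(0)}-L_*)(A^0-B^0L_*)^h$. Its truncation lies in $\mathcal M$, and truncating changes the square root of the cost by at most $C\rho^\nu\sqrt r$. Since $M$ minimizes $J_\Theta$,

$$\sqrt{J_{\Theta^0}(M)}\le\sqrt{J_*}+C\Gamma\sqrt{\mathcal E}+C\rho^\nu\sqrt d. \tag{13}$$

*The error in execution.* For a signal $\varphi$ on the run, let $|\varphi|^2=\Gamma^{-4}\sum_{t<\Gamma^4}\mathbb E\|\varphi(t)\|^2$. Delaying a signal and padding it with zeros does not increase this norm. Since $v^\star$ is a uniformly chosen correction, $|P^{1/2}\Delta Y_jv|^2=\mathbb E\|P^{1/2}\Delta Y_jv^\star\|^2$. By (11), (12) and $\|v(t)\|\le\Gamma\sqrt d$,

$$|P^{1/2}\Delta y|\le C\Gamma\sqrt{\mathcal E}+C\rho^\nu\Gamma\sqrt d .$$

Let $\bar v(t)=\sum_{h<\min(\nu,t)}M_hw(t-h)$. By (10), $\mathbb E\,\mathrm{dist}(\bar v(t),\mathcal V)^2\le e^{-\Gamma}$. We have $z(t)=w(t)+\Delta y(t-1)$ and $M_h^\top M_h\preceq P$, and projection is nonexpansive. So (3) gives

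$$|v-\bar v|\le\nu\,|P^{1/2}\Delta y|+e^{-\Gamma/2}\le C\Gamma^2\sqrt{\mathcal E}+C\sqrt d/\Gamma .$$

Let $\bar y$ be the trajectory of the true system under $\bar v$. The noise $w(1),\dots,w(t)$ contributes to $\mathbb E\|W\bar y(t)\|^2$ a partial sum of the nonnegative series for $J_{\Theta^0}(M)$. The independent initial state contributes at most $Cd\rho^{2t}$. Hence $|W\bar y|^2\le J_{\Theta^0}(M)+Cd\,\Gamma^{-4}$.

By (11), $\sqrt{\bar c(\Theta)}=|Wy|\le|W\bar y|+C|v-\bar v|$. Combining this with (13) proves the lemma. ∎

### A.5 Proof of Lemma 4.5

Let $s_j=y(j)-[y(j)]$ be the part removed by clipping. We first bound it by earlier residuals. Along the probe,

$$x(j+1)=F_\Theta x(j)+Bv(j)+z(j+1),$$

where $B$ is the model's input matrix. Unrolling this recursion writes $y(j)$ as the sum of:

- a centered Gaussian term from $x(0)$ and $\xi$, with covariance at most $CI$;
- the model's response to $v^\star$;
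- the terms $\tilde LF_\Theta^{j-1-i}\,\Pi_{\mathcal Z}z(i+1)$ for $i<j$;
- the sum $\sum_{i<j}\tilde LF_\Theta^{j-1-i}b_i$.

By (10), the first term is within mean-square distance $e^{-\Gamma}$ of the cube $[-\Gamma,\Gamma]^q$. Each term of the second and third kinds lies in that cube, by the definitions of $\mathcal V$ and $\mathcal Z$. The first three kinds comprise at most $\nu+1\le\Gamma$ terms. Since $\|s_j\|$ is the distance from $y(j)$ to $[-\Gamma^2,\Gamma^2]^q$,

$$\mathbb E\|s_j\|^2\le2e^{-\Gamma}+C\,\mathbb E\Big(\sum_{i<j}\rho^{j-1-i}\|b_i\|\Big)^2\le2e^{-\Gamma}+C\sum_{i<j}a_i. \tag{14}$$

Write $w=w(j+1)$, so that $z(j+1)=w+e_j$. Since $w$ is independent of $y(j)$, the $j$th term of $\mathbb E\langle U,\Delta\rangle$ is $\omega^j$ times

$$\mathbb E\big\langle Pz(j+1)+b_j,\ \Delta[y(j)]\big\rangle=\mathbb E\big\langle Pe_j+b_j,\ e_j-\Delta s_j\big\rangle. \tag{15}$$

The projection inequality $\langle b_j,\Pi_{\mathcal Z}z(j+1)-\Pi_{\mathcal Z}w\rangle\ge0$ gives

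$$\langle b_j,e_j\rangle\ge\|b_j\|^2-\|b_j\|\,\mathrm{dist}(w,\mathcal Z).$$

By Young's inequality, (7), (10) and (14), the quantity (15) is at least

$$\tfrac12a_j-C\,\mathbb E\|s_j\|^2-Ce^{-\Gamma}\ \ge\ \tfrac12a_j-C_1\sum_{i<j}a_i-Ce^{-\Gamma},$$

where $C_1$ depends only on $\rho$ and $\kappa$. Moreover,

$$\sum_j\omega^j\sum_{i<j}a_i\le\frac{\omega}{1-\omega}\,\mathcal A(\Theta).$$

Choosing $\omega$ so that $C_1\omega/(1-\omega)\le1/4$ proves the first inequality of the lemma.

For the second, clipping and the triangle inequality give

$$\Big(\sum_i\|U_i\|_\infty^2\Big)^{1/2}\le\Gamma^2\sum_{j<\nu}\omega^j\,\|Pw(j+1)+Pe_j+b_j\| .$$

By (7), the norm on the right has second moment at most $C(\operatorname{tr}P^2+a_j)\le C(d+a_j)$. The Cauchy–Schwarz inequality with weights $\omega^j$ completes the proof. ∎
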